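# Sharp Conditions for Asymptotic Normality of the Studentized Spherical Harmonics Two-Sample Test for Compositional and Directional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Reed and Kim proved that their studentized spherical harmonics statistic is asymptotically normal under the null hypothesis when the sphere $\mathbb S^d$ is fixed, the density is continuous, the level $p$ diverges, and $p^d=o(N)$ for the pooled sample size $N$. We determine the exact range. For densities with uniformly integrable squares, normality holds if and only if $d+p\to\infty$ and $\min\{1/d,\ p^d/N^2\}\to0$. Necessity is proved for all but two limiting sample ratios. In particular, when the dimension diverges, no relation between $d$, $p$ and $N$ is needed, even though the variance estimator may be inconsistent. On a fixed sphere we also treat arbitrary Borel laws. This gives the exact threshold for compositions with zeros, and shows that a pole of order $\gamma$ is admissible exactly when $\gamma\le d/2$.

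## 1. Introduction

Directions lie on a sphere, and compositions can be mapped to its positive orthant without taking logarithms. Li, Reed & Kim (2026), hereafter LRK, use this to build one two-sample test for both kinds of data. Their statistic is the studentized kernel energy distance for the spherical harmonics of degree at most $2p$. Their main theorem gives a standard normal null limit for fixed $d$, a continuous density, comparable sample sizes, $p\to\infty$ and $p^d/N\to0$. They conjecture in a footnote that densities with poles are also covered, and they leave the high-dimension, low-sample-size (HDLSS) case open.

LRK argue through the moment conditions of Gao & Shao (2023), which are of the type introduced by Hall (1984). More is known for other kernels. Li & Yuan (2019) prove normality of the studentized Gaussian kernel statistic in a range corresponding to $p^d=o(N^2)$, for Sobolev densities in fixed dimension. Robins et al. (2016) treat projection kernels whose rank exceeds the sample size. Kankanala & Zinde-Walsh (2022) allow singular laws, for nonnegative compactly supported kernels, in a range corresponding to $p^d=o(N)$. Their expected small ball probability is our $q(r)$, and their Assumption 4(ii) plays the role of our condition $b^2/q\to0$.

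These results give sufficient conditions, in regimes where the statistic fluctuates on the scale of its standard deviation. We find the exact boundary, and in high dimension it lies outside those regimes. Our contributions are as follows.

- We give a necessary and sufficient condition for normality when $d$, $p$ and the density all vary with $N$ (Theorem 5.5). As $d\to\infty$, normality holds uniformly over all $p\ge1$. The main new ingredient is a tail inequality for the kernel whose constant depends on neither $d$ nor $p$ (Lemma 4.2).
- For a fixed sphere and any Borel law, we characterize normality by masses of spherical caps, provided the expected number of close pairs in the smaller sample diverges (Theorem 5.3). The sample sizes need not be comparable. This settles the conjecture on poles.
- For compositions with zeros, the threshold is $p^s=o(N^2)$, where $s$ is the smallest dimension of a face that carries mass (Theorem 5.4).

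## 2. Problem Setup

**Assumption 2.1.** The null hypothesis holds. The pooled observations $Z_1,\dots,Z_N$ are i.i.d. with law $P$ on $\mathbb S^d$. The first $m\ge2$ form one sample and the last $n\ge 2$ form the other. Limits are taken as $N=m+n\to\infty$. The integers $d,p\ge1$ and the law $P$ may depend on $N$ unless declared fixed.

Put $\nu=\min(m,n)$. Let $\sigma$ be the uniform probability measure and $\theta(x,y)$ the geodesic distance. Let $H_p=\bigoplus_{i=0}^{2p}\mathcal H_i$ be the space of spherical polynomials of degree at most $2p$. Its dimension $D$ is of order $p^d$ for fixed $d$. If $K_p$ is its reproducing kernel in $L^2(\sigma)$, put $k=K_p/D$, so that $k(x,x)=1$. This rescaling does not change the studentized statistic. We also write $k(t)$, where $t=\langle x,y\rangle$.

For symmetric $N\times N$ arrays with zero diagonal, put $\|a\|^2=\sum_{i<j}a_{ij}^2$. The $\mathcal U$-centering of Székely & Rizzo (2014) is the orthogonal projection $\mathcal U$ onto arrays with zero row sums. Its null space consists of the arrays $(x_i+x_j)_{i\ne j}$. Let $k_{ij}=k(Z_i,Z_j)$ for $i\neq j$, let $A=\mathcal U(k_{ij})$, and define

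$$
\mathcal E=\binom m2^{-1}\sum_{i<j\le m}k_{ij}+\binom n2^{-1}\sum_{m<i<j}k_{ij}-\frac2{mn}\sum_{i\le m<j}k_{ij},
$$

$$
\mathcal V=\frac{2\|A\|^2}{N(N-3)},\qquad c_{m,n}=\binom m2^{-1}+\binom n2^{-1}+\frac4{mn},\qquad T=\frac{\mathcal E}{\sqrt{c_{m,n}\mathcal V}},
$$

with $0/0=0$. This is the statistic $T^p_{m,n}$ of LRK.

*Remark 2.2.* LRK define the array for $i\ne j$, and we have set its diagonal to zero. If the values $k(Z_i,Z_i)=1$ are kept in the row sums instead, $\mathcal V$ becomes $\mathcal V+1/((N-1)(N-3))$. The bias correction in their Remark A.7 removes exactly this term. We write $\bar T$ for the statistic that keeps the term, and treat it in Proposition 5.7.

For a bounded symmetric kernel $h$, let $\|h\|_{\rm op}$ be its operator norm on $L^2(P)$, and put

$$
h^\circ(x,y)=h(x,y)-\mathbb Eh(x,Z_1)-\mathbb Eh(Z_1,y)+\mathbb Eh(Z_1,Z_2),\qquad v(h)=\mathbb Eh^\circ(Z_1,Z_2)^2 .
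$$

Since $h^\circ$ is the compression of $h$ to functions of mean zero,

$$
\|h^\circ\|_{\rm op}\le\|h\|_{\rm op},\qquad \|h^\circ\|_{\rm op}^2\le v(h),\qquad v(h)\ge \mathbb Eh(Z_1,Z_2)^2-2\|h\|_{\rm op}^2. \tag{1}
$$

When $d$ is fixed, the constants $c,C>0$ may depend on it. Proofs of the results in Sections 3–5 are in the Appendix.

## 3. Compositional & Directional Laws through Cap Masses

In this section $d$ is fixed. A composition with zero entries lies on a proper face of the orthant, so its law need not have a density. We work with

$$
q(r)=\mathbb P\big(\theta(Z_1,Z_2)\le r\big),\qquad b(r)=\sup_x\mathbb P\big(\theta(x,Z_1)\le r\big).
$$

The following covering estimates are standard.

**Lemma 3.1.** *For every $P$, $0<r\le\pi$ and $R\ge1$,*

$$
b(Rr)\le CR^db(r),\qquad q(Rr)\le CR^dq(r),\qquad r^d+b(r)^2+\mathbb P\big(\theta(Z_1,Z_2)\ge\pi-r\big)\le Cq(r).
$$

**Definition 3.2.** Let $1\le s\le d$. A sequence of laws has *type $s$* if $P=\sum_{j=1}^Jf_j\sigma_j$ with $J$ fixed, where:

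- $\sigma_j$ is the uniform probability on a great subsphere of dimension $s_j\ge s$, and $s_1=s$;
- $f_j\ge0$, and the $f_j^2$ are uniformly integrable with respect to $\sigma_j$;
- $\inf_N\int f_1\,d\sigma_1>0$.

**Lemma 3.3.** *For laws of type $s$, uniformly in $N$, we have $q(r)\asymp r^s$ on $(0,\pi]$, and $b(r)^2/r^s\to0$ as $r\to0$.*

## 4. Spherical Kernels at Finite Levels

### 4.1. Fixed Dimension

The kernel oscillates and decays slowly. Even so, cap masses control it for every law.

**Lemma 4.1.** *Let $d$ be fixed. For every $P$ and $p$,*

$$
\mathbb Ek(Z_1,Z_2)^2\ge c\,q(1/p),\qquad \sup_x\mathbb Ek(x,Z_1)^2\le C\,b(1/p),\qquad\|k\|_{\rm op}\le C\,b(1/p).
$$

The last bound is an inequality of Plancherel–Pólya type (compare Marzo, 2007). We include a short proof.

### 4.2. Growing Dimension

Write $\mathbb E_\sigma$ and $\mathbb P_\sigma$ when $t$ is the inner product of two independent uniform points. Put $\tau(a)=\mathbb P_\sigma(|t|>a)$. A kernel $\phi$ is *zonal* if it is a function of $t$, and then $\|\phi\|_2^2=\mathbb E_\sigma\phi^2$.

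**Lemma 4.2.** *There are absolute constants $c,C,d_0$ such that the following holds. Let $d\ge d_0$, $p\ge1$, $d^{-1/2}\le a<1$ and $h=k\mathbf 1\{|t|\le a\}$. Then:*

1. *$k(t)^2\,\tau(|t|)\le C(1+dt^2)^{-1/3}\|h\|_2^2$ whenever $|t|\le a$;*
2. *$\mathbb E_\sigma[(k-z)^2;\ 0\le t\le a]\ge c\|h\|_2^2$ for every real $z$.*

Part 1 is an analogue, uniform in $p$, of the classical condition $x^2\mathbb P(|X|>x)=o(\mathbb E[X^2;|X|\le x])$ for attraction to the normal law. That condition governs self-normalized sums (Giné, Götze & Mason, 1997). The next lemma transfers such bounds from $\sigma$ to $P$.

**Lemma 4.3.** *Let $P=f\sigma$ with $\|f\|_{L^2(\sigma)}\le F$, and let $\phi$ be a bounded zonal kernel.*

1. *If $\phi\ge0$, then $(1-F^2/d)\,\mathbb E_\sigma[\phi;\,t\ge0]\le\mathbb E\phi(Z_1,Z_2)\le F^2\,\mathbb E_\sigma\phi$.*
2. *$\sup_x\mathbb E\phi(x,Z_1)^2\le F\|\phi\|_\infty\|\phi\|_2$.*
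3. *If $\mathbb E_\sigma\phi=0$, then for every $M>0$,*
$$\|\phi\|_{\rm op}\le\Big(Md^{-1/2}+\big(2F\|f\mathbf 1_{\{f>M\}}\|_{L^2(\sigma)}\big)^{1/2}\Big)\|\phi\|_2 .$$

## 5. Studentizations under the Null Hypothesis

### 5.1. Reduction to Independent Labels

Let $\xi_1,\dots,\xi_N$ be i.i.d. standardized Bernoulli$(m/N)$ variables, independent of the data. Put

$$
\Psi(a)=\sum_{i<j}a_{ij}\xi_i\xi_j,\qquad T^*=\Psi(A/\|A\|).
$$

**Lemma 5.1.** *On an extended probability space there is a variable $T'$ such that $(T',\mathcal V)$ has the law of $(T,\mathcal V)$ and*
$$\mathbb E[(T'-T^*)^2\mid Z_1,\dots,Z_N]\le C\nu^{-1/2},$$
*where $C$ is absolute.*

### 5.2. The Variance Component after Truncation

The next criterion applies de Jong's (1987) theorem to a kernel that agrees with $k$ on the observed pairs.

**Proposition 5.2.** *Let $h$ be a bounded symmetric kernel, depending on $N$, with $v=v(h)>0$. Suppose that*

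$$
N^2\,\mathbb P\big(h(Z_1,Z_2)\ne k(Z_1,Z_2)\big)\to0,\qquad\frac{\|h\|_\infty^2}{\nu^2v}\to0,\qquad\frac{\sup_x\mathbb Eh(x,Z_1)^2}{\nu v}\to0. \tag{2}
$$

*Then $\mathcal V/v\to1$ in probability. If also $\|h^\circ\|_{\rm op}^2/v\to0$, then $T\xrightarrow{d}N(0,1)$. If $h$ is positive semidefinite, this last condition is necessary as well.*

### 5.3. Null Limits of the Two-Sample Statistic

**Theorem 5.3 (arbitrary laws).** *Let $d$ be fixed, put $q=q(1/p)$ and $b=b(1/p)$, and suppose that $\nu^2q\to\infty$. This holds for every $P$ if $p^d=o(\nu^2)$.*

1. *If $b^2/q\to0$, then $T\xrightarrow{d}N(0,1)$.*
2. *If $P$ is fixed, $p\to\infty$ and $T\xrightarrow{d}N(0,1)$, then $b^2/q\to0$.*

Call $\rho\in(0,1)$ *exceptional* if $\rho(1-\rho)=1/(3+\sqrt3)$. There are two such values, near $0.303$ and $0.697$.

**Theorem 5.4 (laws of type $s$).** *Let $d$ be fixed, let $P$ have type $s$, and let $p\to\infty$ and $m/N\to\rho\in(0,1)$. If $p^s/N^2\to0$, then $T\xrightarrow{d}N(0,1)$. The converse holds if $\rho$ is not exceptional.*

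Our main result lets the dimension vary.

**Theorem 5.5 (all dimensions and levels).** *Let $m/N\to\rho\in(0,1)$ and $P=f\sigma$, where*

$$
\lim_{M\to\infty}\ \sup_N\int_{\{f>M\}}f^2\,d\sigma=0. \tag{3}
$$

*Then $T\xrightarrow{d}N(0,1)$ provided that*

$$
d+p\to\infty\qquad\text{and}\qquad\min\Big\{\frac1d,\ \frac{p^d}{N^2}\Big\}\to0. \tag{4}
$$

*If $\rho$ is not exceptional, (4) is also necessary. In particular, for every $\rho$, if $d\to\infty$ at any rate, then*

$$
\sup_{p\ge1}\ \sup_{x\in\mathbb R}\big|\mathbb P(T\le x)-\Phi(x)\big|\to0,
$$

*where $\Phi$ is the standard normal distribution function.*

For fixed $d$ and $f$, condition (3) only says that $f\in L^2$. The theorem of LRK is therefore a special case.

*Remark 5.6.* The last assertion cannot be proved by showing that $\mathcal V$ estimates the variance. Take $P=\sigma$, fix $d$ and $N$, and let $p\to\infty$. By (6) below, $k_{ij}=O(p^{-(d+1)/2})$ almost surely, whereas $v(k)=(D-1)/D^2\asymp p^{-d}$. Hence, if $d,N\to\infty$ and $p$ grows fast enough, both $\mathcal V/v(k)$ and $\mathcal E/\sqrt{\operatorname{Var}\mathcal E}$ tend to zero in probability. The statistic $T$ is still asymptotically normal.

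**Proposition 5.7.** *Under (3) and $m/N\to\rho\in(0,1)$, we have $\bar T\xrightarrow{d}N(0,1)$ if and only if $D\to\infty$ and $D/N^2\to0$. Theorem 5.3 holds for $\bar T$ without change.*

## 6. Examples

### 6.1. Compositional Data with Zeros

The square-root map and $L^2$ normalization both send faces of the simplex to faces of the orthant. Suppose that a fixed $P$ has no mass at the vertices, and that its restriction to each open face has a square-integrable density on that face. Then $P$ has type $s$, where $s$ is the smallest dimension of an open face with positive mass. By Theorem 5.4 the admissible range is $1\ll p\ll N^{2/s}$, whatever the ambient dimension.

### 6.2. Poles and Atoms

**Corollary 6.1.** *Let $d$ and $P$ be fixed, and let $p\to\infty$ with $p^d=o(\nu^2)$.*

1. *Suppose that $P$ has a density of order $\theta(x,x_0)^{-\gamma}$ near $x_0$ and bounded elsewhere, with $0<\gamma<d$. Then $T\xrightarrow{d}N(0,1)$ if and only if $\gamma\le d/2$.*
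2. *If $P$ has an atom, then $T$ does not converge to $N(0,1)$.*

**Proof.** In part 1, the cap of radius $r$ about $x$ has mass at most $Cr^d(r+\theta(x,x_0))^{-\gamma}$, with a matching lower bound for $x$ near $x_0$. So, as $r\to0$, $b(r)\asymp r^{d-\gamma}$ and

$$
q(r)\asymp r^d\int_0^1(r+\theta)^{-\gamma}\theta^{d-1-\gamma}\,d\theta\asymp\begin{cases}r^d,&\gamma<d/2,\\ r^d\log(1/r),&\gamma=d/2,\\ r^{2d-2\gamma},&\gamma>d/2.\end{cases}
$$

In part 2, $b\ge c$ and $q\le1$. Both claims follow from Theorem 5.3. ∎

Thus the conjecture in footnote 5 of LRK holds for poles of order at most $d/2$ and fails for stronger ones. The extension to discrete laws mentioned there fails for every fixed discrete law.

### 6.3. High-Dimensional Data

Condition (3) holds for von Mises–Fisher laws with concentration $\kappa=O(\sqrt d)$, since $\int f^4d\sigma\le\mathbb E_\sigma e^{4\kappa t}\le e^{8\kappa^2/(d+1)}$. For these laws the test has asymptotically correct size when $d\gg N$, at every level $p$.

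Laws on the orthant violate (3) as $d\to\infty$. One can multiply the coordinates of each observation by independent random signs, a randomized form of the spread-out construction reviewed in Section 3.1 of LRK. This preserves the null hypothesis and the sample size. Condition (3) then refers to the density with respect to the uniform probability on the orthant.

## 7. Discussion

For laws of type $s$ on a fixed sphere, normality fails once only boundedly many pairs lie within distance $1/p$. The nearest pairs then carry a positive fraction of the studentizer. Informally, under $\sigma$ the kernel values have tail index $2d/(d+1)<2$, as in the non-normal self-normalized limits of Logan et al. (1973). This index tends to $2$ with the dimension, which explains why the restriction on $p$ disappears.

Some questions remain open. At the two exceptional ratios the fourth cumulant used in our necessity proof vanishes, and we do not know whether the converse holds. Condition (3) is restrictive in high dimension, and an analogue of Theorem 5.3 for growing $d$ would be useful. Our results concern the null law only and make no claim about power.

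# A. Appendix

## A.1. Review of Jacobi Polynomials and Quadratic Forms

By the addition formula and Szegő (1975, (4.5.3)), $k(t)$ is the Jacobi polynomial $P_{2p}^{(d/2,\,d/2-1)}(t)$ divided by its value at $1$. The degree is even, so $k(\pm1)>0$. Put $\omega=2p+d/2$. We use the Jacobi differential equation and the classical identities

$$
\frac{d}{dt}\big[(1-t)^\alpha P_L^{(\alpha,\beta)}\big]=-(L+\alpha)(1-t)^{\alpha-1}P_L^{(\alpha-1,\beta+1)},\qquad P_L^{(\beta,\alpha)}(t)=(-1)^LP_L^{(\alpha,\beta)}(-t).
$$

They give

$$
\begin{aligned}&(1-t^2)k''-(1+(d+1)t)k'+2p(2p+d)k=0,\\ &\big[(1-t)^{d/2}k(t)\big]'=-\omega(1-t)^{d/2-1}k(-t).\end{aligned} \tag{5}
$$

For fixed $d$ and $0\le\theta\le\pi/2$, Szegő's Theorem 7.32.2 gives

$$
|k(\cos\theta)|\le C(1+p\theta)^{-(d+1)/2},\qquad|k(-\cos\theta)|\le Cp^{-1}(1+p\theta)^{-(d-1)/2}. \tag{6}
$$

For fixed $d$ and $1/p\le\theta\le\pi/2$, his Theorem 8.21.13 gives

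$$
|k(\cos\theta)|\ge c\,(p\theta)^{-(d+1)/2}\Big(\big|\cos\big(\omega\theta-\tfrac{(d+1)\pi}4\big)\big|-\frac C{p\theta}\Big). \tag{7}
$$

Also, $k(\cos\theta)$ is an even trigonometric polynomial of degree $2p$, bounded by $1$. Bernstein's inequality gives

$$
k(\cos\theta)\ge1-2p^2\theta^2\ge1/2\qquad\text{for }\theta\le1/(2p). \tag{8}
$$

Finally, let $W=\sum_{i<j}W_{ij}$ be a degenerate $U$-statistic of $N$ i.i.d. variables, with a symmetric kernel depending on $N$ and $\operatorname{Var}W=1$. Put

$$
G_1=N^2\,\mathbb EW_{12}^4,\qquad G_2=N^3\,\mathbb EW_{12}^2W_{13}^2,\qquad G_3=N^4\,\mathbb EW_{12}W_{23}W_{34}W_{41}.
$$

If $G_1,G_2,G_3\to0$, then $W\xrightarrow{d}N(0,1)$ (de Jong, 1987, Proposition 3.2). Expanding the fourth power and using $|\mathbb EW_{12}^2W_{13}W_{23}|\le\mathbb EW_{12}^2W_{13}^2$ also gives $\mathbb EW^4\le3+C(G_1+G_2+G_3)$.

## A.2. Proofs of Lemmas 3.1, 3.3 and 4.1

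**Proof of Lemma 3.1.** Partition the sphere into the Voronoi cells of a maximal $r/2$-separated set, and let $\pi_i$ be their masses. There are at most $Cr^{-d}$ cells, each of diameter at most $r$. Hence $q(r)\ge\sum\pi_i^2\ge cr^d$.

A cap of radius $(R+1)r$ meets at most $CR^d$ cells. This gives the bound on $b(Rr)$, and also $b(r)\le C\max_i\pi_i\le Cq(r)^{1/2}$.

For either choice of sign, call two cells neighbors if they contain points with $\theta(x,\pm y)\le Rr$. Each cell has at most $CR^d$ neighbors. Since $2\pi_i\pi_j\le\pi_i^2+\pi_j^2$,

$$
\mathbb P\big(\theta(Z_1,\pm Z_2)\le Rr\big)\le CR^d\sum_i\pi_i^2\le CR^dq(r).\qquad∎
$$

**Proof of Lemma 3.3.** If $E$ has diameter at most $2r$, then $\sigma_j(E)\le Cr^s$. By Cauchy–Schwarz,
$$P(E)^2\le Cr^s\sum_j\int_Ef_j^2\,d\sigma_j.$$
Summing over cells gives $q(r)\le Cr^s$. Taking $E$ to be a cap and using uniform integrability gives $b(r)^2=o(r^s)$. Lemma 3.1, applied on the first subsphere to the normalization of $f_1\sigma_1$, gives $q(r)\ge cr^s$. ∎

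**Proof of Lemma 4.1.** The first bound follows from (8) and Lemma 3.1. For the second, split the sphere into dyadic annuli about $x$ and $-x$. With $b=b(1/p)$, (6) and Lemma 3.1 give

$$
\mathbb Ek(x,Z_1)^2\le Cb\sum_{j\ge0}2^{jd}2^{-j(d+1)}+Cb\,p^{-2}\sum_{1\le 2^j\le Cp}2^{jd}2^{-j(d-1)}\le Cb.
$$

Expanding $k$ in an orthonormal basis of $H_p$ shows that $\|k\|_{\rm op}$ is the supremum of $\int G^2dP$ over $G\in H_p$ with $\int G^2d\sigma=1/D$. The product $G\,k(x,\cdot)$ lies in $H_{2p}$ and equals $G(x)$ at $x$. The reproducing property in $H_{2p}$ therefore gives

$$
G(x)^2\le\dim H_{2p}\int G(y)^2k(x,y)^2\,d\sigma(y).
$$

Integrate against $P(dx)$, and use the second bound together with $\dim H_{2p}\le CD$. ∎

## A.3. Proofs of Lemmas 4.2 and 4.3

Let $d\ge4$, and let $w(\theta)\propto\sin^{d-1}\theta$ be the density of $\arccos t$ under $\mathbb P_\sigma$. Where $|\cos\theta|\le d^{-1/2}$ we have $w\asymp\sqrt d$. All constants in this subsection are absolute.

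### A.3.1. A Differential System for the Kernel

Put $\mu=(d-1)/2$ and

$$
u(\theta)=\sin(\theta/2)\,w(\theta)^{1/2}k(\cos\theta),\qquad\tilde u(\theta)=u(\pi-\theta).
$$

The second identity in (5) becomes

$$
u'=\omega\tilde u-\frac{\mu}{\sin\theta}u,\qquad\tilde u'=-\omega u+\frac\mu{\sin\theta}\tilde u.
$$

Consequently,

$$
(u\tilde u)'=\omega(\tilde u^2-u^2),\qquad u''+\Lambda u=0,\qquad\Lambda(\theta)=\omega^2-\frac{\mu(\mu+\cos\theta)}{\sin^2\theta}. \tag{9}
$$

The set $\{\Lambda\ge0\}$ is an interval containing $\pi/2$, because $\omega^2(1-t^2)-\mu(\mu+t)$ is concave in $t$ and positive at $0$. On each of the two outer intervals, $(u^2)''=2u'^2-2\Lambda u^2\ge0$. Moreover $u(0)=u(\pi)=0$. So on each outer interval, $u^2$ is nondecreasing in the direction of $\pi/2$. In particular, $\Lambda\ge0$ at every zero of $u$ in $(0,\pi)$, since these zeros are isolated.

### A.3.2. Proof of Lemma 4.2, Part 1

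Fix $\theta$ with $t=\cos\theta\in[-a,a]$. Put

$$
t_*=\max(|t|,d^{-1/2}),\qquad\ell=(1-t_*^2)^{1/2}(d^2t_*)^{-1/3}.
$$

Then $\ell\le\min(\sin\theta,t_*)$. Let $I$ be the interval of length $\ell$ that starts at $\theta$ and runs toward $\pi/2$, possibly crossing it. For $\theta'\in I$ we have $|\cos\theta'|\le t_*\le a$ and $\sin(\theta'/2)\le2\sin(\theta/2)$. Also,

$$
|\Lambda'(\theta')|\le\frac{\mu+2\mu(\mu+1)t_*}{(1-t_*^2)^{3/2}}\le\ell^{-3}.
$$

We claim that $u(\theta)^2\le C\ell^{-1}\int_Iu^2$. If $\Lambda<0$ on $I$, this follows from the monotonicity in A.3.1.

Otherwise put $\lambda^2=\max_I\Lambda$, so that $|\Lambda-\lambda^2|\le\ell^{-2}$ on $I$. Let $x$ maximize $|u|$ on $I$. By reflecting if necessary, assume $[x,x+\ell/2]\subset I$. For $0\le y\le\ell/4$, variation of constants about $x+y$ gives

$$
|u(x)+u(x+2y)-2\cos(\lambda y)\,u(x+y)|\le y^2\ell^{-2}|u(x)|\le|u(x)|/16.
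$$

Averaging over $y$ gives $\frac{15}{16}|u(x)|\le10\,\ell^{-1}\int_I|u|$. The claim follows by Cauchy–Schwarz.

Dividing the claim by $\sin^2(\theta/2)$, we obtain

$$
u(\theta)^2\le k(t)^2w(\theta)\le C\ell^{-1}\|h\|_2^2. \tag{10}
$$

If $|t|\le d^{-1/2}$, then $\ell w(\theta)\ge c$ and part 1 follows. Otherwise, the inequality $\int_0^\vartheta\sin^{d-1}\le\sin^d\vartheta/(d\cos\vartheta)$ for $\vartheta<\pi/2$ gives $\tau(|t|)\le2w(\theta)\sin\theta/(d|t|)$. By (10),

$$
k(t)^2\tau(|t|)\le C\,\frac{(d^2|t|)^{1/3}}{d|t|}\,\|h\|_2^2=C(dt^2)^{-1/3}\|h\|_2^2.\qquad∎
$$

### A.3.3. Proof of Lemma 4.2, Part 2

We first show that $\{t\ge0\}$ carries a fixed share of $\|h\|_2^2$. With $\theta_a=\arccos a$, (9) gives

$$
\int_{\theta_a}^{\pi/2}(\tilde u^2-u^2)=\frac{u(\pi/2)^2}{\omega}-\frac{u(\theta_a)\tilde u(\theta_a)}\omega. \tag{11}
$$

By (10), the first term on the right is at most $Cd^{-1/2}\|h\|_2^2$.

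The second term matters only if $u(\theta_a)\tilde u(\theta_a)<0$. Since $k(\pm1)>0$, the kernel then has a zero $t_0$ with $a<|t_0|<1$. There $\Lambda\ge0$, so $\omega^2(1-a^2)\ge\mu(\mu-1)\ge cd^2$. The length $\ell$ attached to $t=\pm a$ thus satisfies $\omega\ell\ge cd^{1/3}$. By (10), the right side of (11) is in all cases at most $Cd^{-1/3}\|h\|_2^2$.

On $[\theta_a,\pi/2]$ we have $k(\cos\theta)^2w\ge2u^2$ and $k(-\cos\theta)^2w\le2\tilde u^2$. Therefore

$$
\mathbb E_\sigma[h^2;\,t<0]\le\mathbb E_\sigma[h^2;\,t\ge0]+Cd^{-1/3}\|h\|_2^2.
$$

For $d\ge d_0$ this yields $\mathbb E_\sigma[h^2;\,t\ge0]\ge\|h\|_2^2/3$.

It remains to handle the constant $z$. Put $y(x)=k(x/\sqrt d)$ on $[0,1]$. The first identity in (5) says that $y=\mathcal L(y-z)$, where

$$
\mathcal L=-\frac{(d-x^2)\partial_x^2-(\sqrt d+(d+1)x)\partial_x}{2p(2p+d)}.
$$

The coefficients of $\mathcal L$ and their derivatives are bounded on $[0,1]$ by an absolute constant. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$. Integration by parts gives $z=\int_0^1(\mathcal L^*\chi-\chi)(y-z)\,dx$. Hence

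$$
z^2\le C\,\mathbb E_\sigma[(k-z)^2;\ 0\le t\le d^{-1/2}].
$$

Combining the two estimates,

$$
\tfrac13\|h\|_2^2\le2\,\mathbb E_\sigma[(k-z)^2;\ 0\le t\le a]+2z^2\le C\,\mathbb E_\sigma[(k-z)^2;\ 0\le t\le a].\qquad∎
$$

### A.3.4. Proof of Lemma 4.3

Let $O$ be a Haar orthogonal matrix, and put $g(t)=\mathbb Ef(Ox)f(Oy)$ for unit vectors with $\langle x,y\rangle=t$. Then $\mathbb E\phi(Z_1,Z_2)=\mathbb E_\sigma[\phi g]$ and $0\le g\le F^2$. For $0\le t\le1$, there are $d+1$ unit vectors $x_i$ in $\mathbb R^{d+1}$ whose pairwise inner products all equal $t$. Thus

$$
(d+1)^2\le\mathbb E\Big(\sum_if(Ox_i)\Big)^2\le(d+1)F^2+(d+1)d\,g(t).
$$

This proves part 1. Part 2 is the Cauchy–Schwarz inequality.

For part 3, the Funk–Hecke formula shows that $\phi$ acts as a scalar on each $\mathcal H_j$. The scalar is zero for $j=0$, and $\dim\mathcal H_j\ge d+1$ for $j\ge1$. So the norm of $\phi$ on $L^2(\sigma)$ is at most $d^{-1/2}\|\phi\|_2$.

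Now $\|\phi\|_{\rm op}$ is the norm of the kernel $\sqrt{f(x)}\,\phi(x,y)\sqrt{f(y)}$ on $L^2(\sigma)$. The part of this kernel on $\{f\le M\}^2$ has norm at most $Md^{-1/2}\|\phi\|_2$. By the same averaging over $O$, the remainder has squared Hilbert–Schmidt norm at most $2F\|f\mathbf 1_{\{f>M\}}\|_{L^2(\sigma)}\|\phi\|_2^2$. ∎

## A.4. Proofs of Lemma 5.1 and Proposition 5.2

**Proof of Lemma 5.1.** By symmetry assume $m\le n$, and put $\rho_N=m/N$. The weights in $\mathcal E$ have zero row sums, so $k_{ij}$ may be replaced by $A_{ij}$. Let $S=\sum_{i<j\le m}A_{ij}$. Since $A$ has zero row sums, its sum across the two samples is $-2S$, and its sum within the second sample is $S$. Hence $\mathcal E=c_{m,n}S$ and

$$
T=\frac{\beta_NS}{\rho_N(1-\rho_N)\|A\|},\qquad\beta_N^2=\frac{mn}{(m-1)(n-1)}\cdot\frac{(N-1)(N-2)(N-3)}{N^3}=1+O(1/m).
$$

We use the coupling of Hájek (1960). Take i.i.d. uniform variables $U_i$, independent of the data. Let $I_i=\mathbf 1\{U_i\le\rho_N\}$, let $\xi_i$ be its standardization, and let $J_i$ indicate that $U_i$ is among the $m$ smallest. Put

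$$
T'=\frac{\beta_N\sum_{i<j}A_{ij}J_iJ_j}{\rho_N(1-\rho_N)\|A\|},\qquad\text{and note that}\qquad T^*=\frac{\sum_{i<j}A_{ij}I_iI_j}{\rho_N(1-\rho_N)\|A\|}.
$$

The data are exchangeable, so $(T',\mathcal V)$ has the law of $(T,\mathcal V)$.

The array $\Delta_{ij}=I_iI_j-J_iJ_j$ is jointly exchangeable. Using the zero row sums again,

$$
\mathbb E\Big[\Big(\sum_{i<j}A_{ij}\Delta_{ij}\Big)^2\,\Big|\,Z\Big]=\|A\|^2\,\mathbb E\big[\Delta_{12}^2-2\Delta_{12}\Delta_{13}+\Delta_{12}\Delta_{34}\big]\le4\|A\|^2\,\mathbb E\Delta_{12}^2.
$$

The two labelled sets are nested. With $m'=\sum I_i$, this gives

$$
\mathbb E\Delta_{12}^2=\frac{\mathbb E|m'(m'-1)-m(m-1)|}{N(N-1)}\le\frac{Cm^{3/2}}{N^2}.
$$

Thus $\mathbb E[(T'/\beta_N-T^*)^2\mid Z]\le Cm^{-1/2}$. Since $\mathbb E[T^{*2}\mid Z]\le1$, the lemma follows. ∎

**Proof of Proposition 5.2.** Since $v\le\|h\|_\infty^2$, (2) forces $\nu\to\infty$. By Lemma 5.1 it suffices to study $T^*$. Put
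$$B_{ij}=h^\circ(Z_i,Z_j)\Big/\sqrt{\tbinom N2v},\qquad W_{ij}=B_{ij}\xi_i\xi_j,\qquad W=\Psi(B).$$
Then $W$ is a degenerate $U$-statistic of the pairs $(Z_i,\xi_i)$, with variance one.

We have $\mathbb E\xi_1^4\le2N/\nu$, $|h^\circ|\le4\|h\|_\infty$, and $\sup_x\mathbb Eh^\circ(x,Z_1)^2\le16\sup_x\mathbb Eh(x,Z_1)^2$. Let $\lambda_j$ be the eigenvalues of $h^\circ$, so that $\sum\lambda_j^2=v$. Then

$$
G_1\le\frac{C\|h\|_\infty^2}{\nu^2v}\to0,\qquad G_2\le\frac{C\sup_x\mathbb Eh(x,Z_1)^2}{\nu v}\to0,\qquad G_3\le\frac{C\sum\lambda_j^4}{v^2}\le\frac{C\|h^\circ\|_{\rm op}^2}v.
$$

Since $\mathbb E\xi_1^4\ge1$, we get $\operatorname{Var}\|B\|^2\le C(G_1+G_2)$. So $\|B\|\to1$ in probability.

For every vector $x$ we have $\|(x_i+x_j)\|^2\ge(N-2)\sum x_i^2$. By duality, every array $a$ satisfies

$$
\|a-\mathcal Ua\|^2\le\frac1{N-2}\sum_i\Big(\sum_ja_{ij}\Big)^2. \tag{12}
$$

By degeneracy, $\mathbb E\|B-\mathcal UB\|^2\le2/(N-2)$. With probability tending to one, $h=k$ on all observed pairs, and then $A=\big(\binom N2v\big)^{1/2}\mathcal UB$. Hence $\mathcal V/v\to1$ and $\big\|A/\|A\|-B\big\|\to0$ in probability. The last norm is the conditional $L^2$ norm of $T^*-W$, so $T^*-W\to0$ in probability. Sufficiency now follows from de Jong's theorem.

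For necessity, $G_3$ is bounded by (1), and hence so is $\mathbb EW^4$. Normality of the limit therefore forces $\mathbb EW^3\to0$. On the other hand,

$$
\mathbb EW^3=\binom N2\mathbb EW_{12}^3+\frac{N(N-1)(N-2)}{\binom N2^{3/2}}\cdot\frac{\sum\lambda_j^3}{v^{3/2}}.
$$

The first term is at most $G_1^{1/2}$ in absolute value. If $h$ is positive semidefinite, then all $\lambda_j\ge0$, and so $\|h^\circ\|_{\rm op}^3\le\sum\lambda_j^3=o(v^{3/2})$. ∎

## A.5. Proof of Theorem 5.3

Take $h=k$ and $v=v(k)$. By (1) and Lemma 4.1,

$$
v\ge cq-Cb^2,\qquad\|k^\circ\|_{\rm op}\le Cb. \tag{13}
$$

Condition (2) holds whenever $v\ge cq$, because $\|k\|_\infty=1$, $\sup_x\mathbb Ek(x,Z_1)^2\le Cb\le C\sqrt q$ and $\nu^2q\to\infty$. Part 1 now follows from (13) and Proposition 5.2.

For part 2, $P$ is not a point mass, since otherwise $T=0$. Write $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$ with unit vectors $\varphi(x)\in\mathbb R^D$. Then $\|k^\circ\|_{\rm op}$ is the largest eigenvalue of $\operatorname{Cov}\varphi(Z_1)$. So for every $x$,

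$$
\|k^\circ\|_{\rm op}\ge\operatorname{Var}k(x,Z_1)\ge\tfrac1{16}\,\mathbb P\big(k(x,Z_1)\ge\tfrac12\big)\,\mathbb P\big(k(x,Z_1)\le\tfrac14\big).
$$

By (8) and Lemma 3.1, some $x$ makes the first probability at least $cb$. By (6), the second is at least $1-b(R/p)$ for a constant $R$ and all large $p$. By compactness, $b(R/p)$ tends to $\sup_xP(\{x\})<1$. Thus $\|k^\circ\|_{\rm op}\ge cb$.

By (1), $v\ge cb^2$, and with (13) this gives $v\ge cq$. So (2) holds, and Proposition 5.2 gives $b^2/v\to0$. Finally, the dyadic estimate in the proof of Lemma 4.1, with $q$ in place of $b$ and using Lemma 3.1, gives $v\le\mathbb Ek(Z_1,Z_2)^2\le Cq$. Hence $b^2/q\to0$. ∎

## A.6. Proof of Theorem 5.4

Sufficiency follows from Lemma 3.3 and Theorem 5.3. For the converse, pass to a subsequence on which $p^s\ge cN^2$.

Put $r=N^{-2/s}$, so that $N^2r^s=1$ and $pr\ge c$. Write $\theta_{ij}=\theta(Z_i,Z_j)$ and $\kappa_{ij}=(pr)^{(d+1)/2}k_{ij}$. For fixed $R\ge1$, let $B^R_{ij}=\kappa_{ij}\mathbf 1\{\theta_{ij}\le Rr\}$. Constants do not depend on $R$ unless so marked.

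### A.6.1. Reduction to Disjoint Close Pairs

*Distant pairs are negligible.* By (6), $|\kappa_{12}|\le C(r/\theta_{12})^{(d+1)/2}$ if $\theta_{12}\le\pi/2$, and $|\kappa_{12}|\le Cr\,(r/(\pi-\theta_{12}))^{(d-1)/2}$ otherwise. By Lemmas 3.1 and 3.3, the probability that some $\theta_{ij}\ge\pi-r/R$ is at most $CR^{-s}$. The same lemmas give

$$
N^2\,\mathbb E\big[\kappa_{12}^2;\ Rr<\theta_{12}<\pi-\tfrac rR\big]\le C\sum_{j\ge0}(2^jR)^{s-d-1}+Cr^2\!\!\sum_{1\le2^j\le CR/r}\!\!(2^j/R)^{s-d+1}\le\frac CR+C_Rr.
$$

So for every $\varepsilon>0$,

$$
\lim_{R\to\infty}\limsup_N\mathbb P\big(\|\kappa-B^R\|>\varepsilon\big)=0. \tag{14}
$$

*Close pairs are few and disjoint.* The expected number of pairs with $\theta_{ij}\le Rr$ is at most $CR^s$. The expected number of couples of such pairs sharing an index is at most

$$
N^3q(Rr)\,b(Rr)\le C_RN\,b(Rr)\to0, \tag{15}
$$

because $b(Rr)=o(r^{s/2})=o(1/N)$. So $B^R$ is supported on disjoint pairs with probability tending to one.

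*Some close pair is not small.* For $\delta>0$, let

$$
E_R=\Big\{\theta\in[\delta Rr,Rr]:\ \big|\cos\big(\omega\theta-\tfrac{(d+1)\pi}4\big)\big|\ge\delta\Big\}.
$$

Since $\omega r\ge c$, the set $[0,Rr]\setminus E_R$ has length at most $C\delta Rr$. Choose $M$ so that $P'=f_1\mathbf 1_{\{f_1\le M\}}\sigma_1$ has mass bounded below. Under $P'\otimes P'$ the angle has density at most $C\theta^{s-1}$. By Lemma 3.1 on the subsphere, it gives $[0,Rr]$ mass at least $c(Rr)^s$. Hence, for a small fixed $\delta$,
$$\mathbb P(\theta_{12}\in E_R)\ge c(Rr)^s.$$

The number of pairs with angle in $E_R$ therefore has mean at least $cR^s$. By (15), its variance is at most its mean plus $o(1)$. So it is zero with probability at most $CR^{-s}+o(1)$. For $R$ large, (7) shows that each such pair has $|\kappa_{ij}|\ge cR^{-(d+1)/2}$. Since $\|B^R\|$ increases with $R$, for each $\eta>0$ there are $c_\eta,R_\eta>0$ such that

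$$
\limsup_N\mathbb P\big(\|B^R\|<c_\eta\big)\le\eta\qquad\text{for all }R\ge R_\eta. \tag{16}
$$

When $B^R$ is supported on disjoint pairs, (12) gives
$$\|\mathcal U\kappa-B^R\|\le\|\kappa-B^R\|+\sqrt{2/(N-2)}\,\|B^R\|.$$
Write $\hat a=a/\|a\|$. Since $\mathcal U\kappa$ is a positive multiple of $A$, (14)–(16) imply that for every $\varepsilon>0$,

$$
\lim_{R\to\infty}\limsup_N\mathbb P\big(B^R=0\ \text{ or }\ \|\hat A-\hat B^R\|>\varepsilon\big)=0. \tag{17}
$$

### A.6.2. Concluding Theorem 5.4

The $\xi_i$ are uniformly bounded. Two applications of Burkholder's inequality give $\mathbb E\Psi(a)^6\le C\|a\|^6$ for deterministic $a$. Put $\zeta_N=(\mathbb E\xi_1^4)^2-3$. The function

$$
a\mapsto\mathbb E\Psi(a)^4-3-\zeta_N\sum_{i<j}a_{ij}^4
$$

is therefore bounded and Lipschitz on the unit ball, uniformly in $N$. It vanishes at unit arrays supported on disjoint pairs, because $\Psi(a)$ is then a sum of independent terms. By (15) and (17),

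$$
\mathbb ET^{*4}=3+\zeta_N\,\mathbb E\sum_{i<j}\hat A_{ij}^4+o(1).
$$

Choose $R$ and then $L$ so that, for large $N$ and with probability at least $1/2$, the array $B^R$ is nonzero, has at most $L$ nonzero entries above the diagonal, and satisfies $\|\hat A-\hat B^R\|\le1/2$. On this event the restriction of $\hat A$ to those entries has norm at least $1/2$, so $\sum\hat A_{ij}^4\ge1/(16L)$.

Finally, $\mathbb E\xi_1^4\to1/(\rho(1-\rho))-3$, so $\zeta_N$ has a nonzero limit unless $\rho$ is exceptional. Thus $\mathbb ET^{*4}$ stays away from $3$, while $\mathbb ET^{*6}$ is bounded. So $T^*$ does not converge to $N(0,1)$, and by Lemma 5.1 neither does $T$. ∎

## A.7. Proofs of Theorem 5.5 and Proposition 5.7

By (3), $\|f\|_{L^2(\sigma)}\le F$ for a constant $F$.

### A.7.1. Sufficiency of (4)

Every subsequence has a further subsequence on which $d$ is constant or $d\to\infty$. In the first case $P$ has type $d$, and Theorem 5.4 applies.

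Suppose that $d\to\infty$, with $p$ arbitrary. Define $a_1$ by $\tau(a_1)=1/N$, and put $\Gamma=da_1^2$. Since $\sqrt d\,t\xrightarrow{d}N(0,1)$ under $\mathbb P_\sigma$, we have $\Gamma\to\infty$. Define $a$ by

$$
\tau(a)=\Gamma^{-1/6}N^{-2}.
$$

Eventually $a\ge a_1\ge d^{-1/2}$. We check the hypotheses of Proposition 5.2 for $h=k\mathbf 1\{|t|\le a\}$.

By Lemma 4.3(1), $N^2\,\mathbb P(h\ne k)\le F^2\Gamma^{-1/6}\to0$.

Apply Lemma 4.2(1) separately on $|t|\le a_1$, where $\tau\ge1/N$, and on $a_1<|t|\le a$, where $dt^2\ge\Gamma$ and $\tau\ge\tau(a)$. This gives

$$
\|h\|_\infty^2\le C\big(N+N^2\Gamma^{-1/6}\big)\|h\|_2^2=o\big(N^2\|h\|_2^2\big).
$$

Lemma 4.3(2) then gives $\sup_x\mathbb Eh(x,Z_1)^2=o(N\|h\|_2^2)$.

Let $\phi=h-\mathbb E_\sigma h$, so that $\phi^\circ=h^\circ$. By (3) and Lemma 4.3(3),
$$\|h^\circ\|_{\rm op}\le\|\phi\|_{\rm op}=o(\|h\|_2).$$
By Lemma 4.3(1) applied to $\phi^2$, and by Lemma 4.2(2), we have $\mathbb E\phi(Z_1,Z_2)^2\ge c\|h\|_2^2$ eventually. So (1) gives $v(h)\ge c\|h\|_2^2$.

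Since $\nu\asymp N$, all the hypotheses hold, and $T\xrightarrow{d}N(0,1)$. The sequence $p$ was arbitrary and $\Phi$ is continuous, so the uniform statement follows.

### A.7.2. Necessity of (4)

If (4) fails, there is a subsequence on which $d$ is constant, and either $p^d\ge cN^2$ or $p$ is constant. Theorem 5.4 covers the first case.

For the second, note that $k^\circ$ is positive semidefinite, with rank at most $D$ and trace $1-\mathbb Ek(Z_1,Z_2)$. Hence

$$
v(k)\ge\frac{(1-\mathbb Ek(Z_1,Z_2))^2}D,\qquad\|k^\circ\|_{\rm op}^2\ge\frac{v(k)}D. \tag{18}
$$

Here $k\le1$ is a fixed nonconstant polynomial. By Lemma 4.3(1), there is $\varepsilon>0$ with $\mathbb P(k(Z_1,Z_2)>1-\varepsilon)\le1/2$ throughout the subsequence. So $v(k)\ge c$, and (2) holds for $h=k$. Proposition 5.2 and (18) now exclude a standard normal limit, for every $\rho$. ∎

### A.7.3. Proof of Proposition 5.7

Write $\bar T=\Theta T$, where $\Theta^2=\mathcal V/(\mathcal V+\varepsilon_N)$ and $\varepsilon_N=1/((N-1)(N-3))$. If (2) holds for $h=k$, then $N^2\mathcal V\to\infty$ and $\Theta\to1$ in probability. Condition (2) was verified for $h=k$ in A.5, and in A.7.2 for constant $d$ and $p$. This proves the claim about Theorem 5.3, and shows that $D\to\infty$ is necessary.

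Suppose that $D\to\infty$ and $D/N^2\to0$. Then (4) holds. Since $K_p$ is a projection kernel, $\mathbb Ek(Z_1,Z_2)\le F^2/D$ and $\|k\|_2^2=1/D$. By (18), $v(k)\ge c/D$ eventually. By Lemma 4.3(2), $\sup_x\mathbb Ek(x,Z_1)^2\le FD^{-1/2}$. So (2) holds for $h=k$, and $\bar T\xrightarrow{d}N(0,1)$.

Suppose instead that $D\ge cN^2$ along a subsequence. By Lemma 4.3(1),
$$\mathbb E\mathcal V\le C\,\mathbb Ek(Z_1,Z_2)^2\le CF^2/D\le C'\varepsilon_N.$$
Jensen's inequality gives $\mathbb E\Theta^2\le C'/(C'+1)$. By Lemma 5.1, $\mathbb E\bar T^2\le(1+o(1))\,\mathbb E\Theta^2$, which stays below a constant smaller than $1$. Fatou's lemma excludes a standard normal limit. ∎
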